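\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Exp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\Pe}{P_{\mathrm{e}}}

\begin{document}

\title{A Universal Decoder with a Bounded List Matches Maximum Likelihood for Every Code of Linear Distance over Positive Channels with Distinct Rows}
\author{Claude}
\date{Autonomous unpublished manuscript}
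\maketitle

\begin{abstract}
Universal decoders are known to match the maximum likelihood (ML) decoder on the average over a random ensemble of codes. We prove two counterparts of this fact for individual codes. Both concern discrete memoryless channels whose matrices have positive entries and distinct rows, and codes whose relative minimum distance is at least a fixed $\delta>0$. First, every such channel has a neighborhood, independent of the block length and the rate, in which \emph{every} such code of constant composition can be decoded universally with a list of \emph{two} messages. Throughout the neighborhood, the error probability is at most a polynomial in the block length times that of ML decoding of the same code. Second, a list of bounded size suffices on every compact family of such channels, with no constraint on the composition, even against an informed list decoder of any fixed size. Over these channels, every code with exponentially small maximal error probability has linear minimum distance. In the first result, two cannot be replaced by one, even for typical random codes and expurgated codes. The proofs use no averaging over codebooks. They rest on a counting inequality that moves the joint type of several codewords and the channel output, one symbol at a time.
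\end{abstract}

\section{Introduction}

A decoder is called universal for a family of channels if it does not depend on the channel and yet attains, on each member of the family, the error exponent of the maximum likelihood (ML) decoder. In the classical theory, the exponent in this definition is that of the error probability averaged over a random ensemble of codes.

For discrete memoryless channels (DMCs), Csisz\'ar and K\"orner \cite{CK11} established this property for Goppa's maximum mutual information (MMI) decoder \cite{Goppa}. Ziv \cite{Ziv} and Lapidoth and Ziv \cite{LZ} treated finite--state channels, and Feder and Lapidoth \cite{FL} treated general families by merging decoders. Feder and Merhav \cite{FM} introduced the competitive minimax criterion, which was later applied to several ensembles \cite{AM} and to erasure and list decoding \cite{HWM}. A recent general treatment is due to Elkayam and Feder \cite{EF}. The works \cite{FL,EF} also produce deterministic codes, but the benchmark for these codes is still the ensemble average.

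At low rates, good codes are exponentially better than this average. One would therefore like to compete with ML decoding of the code that is actually in use. Tamir and Merhav \cite{TM} posed this problem for the typical random code (TRC) \cite{BF,Merhav} and for the expurgated code, following a question of Csisz\'ar and K\"orner \cite{CK81}. They stated that MMI decoding is optimal for both. As we explain in Section \ref{sec:sharp}, this does not hold for all DMCs, and no other decoder that outputs a single message can replace MMI. It is then natural to ask how much must be conceded in order to obtain universality for an individual code.

In this work, we show that a list of bounded size is enough, and that the code need not be random in any sense. We consider channels with positive entries and distinct rows, and codes with linear minimum distance. Our first result concerns a channel that is known up to a small but fixed accuracy. In this case, for every such code of constant composition, a universal decoder with a list of two messages is within a polynomial factor of the ML decoder. Our second result covers arbitrary compact families of these channels and arbitrary compositions, with a list size that depends only on the family and on the relative distance. The results apply to algebraic codes and to codes whose exponents are unknown, as well as to the codes considered in \cite{TM}.

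Quantizing the family of channels does not give these results. If one runs an ML decoder for each point of a grid of mesh $\epsilon$ and lists the outcomes, the guarantee is a factor $e^{O(n\epsilon)}$ at block length $n$. Thus, that argument needs an unbounded list to preserve the exponent, and a list of polynomial size to obtain a polynomial factor. Nor can one rely on the list to provide spare exponent that pays for the mismatch. For optimal codes above the critical rate, a bounded list does not improve the exponent at all. Our proof shows, for an arbitrary code, that a universal decoder can lose only on those joint types for which a union bound is tight. On those types, a short list does provide spare exponent.

Section 2 fixes the notation, and Section 3 describes the model and the background. Section 4 presents the results and discusses them. The two theorems are proved in Section 5, and the supporting statements in the appendixes.

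\section{Notation Conventions}

Capital letters denote random variables, calligraphic letters denote sets, and bold letters denote sequences of length $n$. Logarithms are natural. Expectations and information measures under a distribution $Q$ carry the subscript $Q$. A \emph{type} is the joint empirical distribution of sequences of length $n$. If $Q$ is the law of $(X_1,\ldots,X_r,Y)$, its \emph{input marginal} is the law $Q_{X^r}$ of $X^r=(X_1,\ldots,X_r)$. For $J\subseteq\{1,\ldots,r\}$, we write $Q_J$ for the law of $((X_j)_{j\in J},Y)$.

If $f(m,\by)$ is a function of a message and an output sequence, then $f^{[k]}(\by)$ is the $k$-th largest of its values over the messages, counted with multiplicity. It is zero if there are fewer than $k$ messages.

For channels with positive entries, we put
\begin{equation}
\rho(W,W')=\max_{x,y}\left|\log\frac{W(y|x)}{W'(y|x)}\right|,
\qquad
\calB(W_0,\epsilon)=\{W:\ \rho(W,W_0)\le\epsilon\}.
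\end{equation}
The relation $u\lesssim v$ means that $u\le Kn^c v$, where $K$ and $c$ do not depend on $n$, on the code, or on the types involved.

\section{Problem Setting and Background}

\subsection{Problem Setting}\label{sec:setting}

Let $W$ be a DMC with finite alphabets $\calX$ and $\calY$, and write $W(\by|\bx)=\prod_{i=1}^n W(y_i|x_i)$. We call $W$ \emph{regular} if all its entries are positive and its rows $W(\cdot|x)$ are distinct. The regular channels form an open set of full measure when $|\calY|\ge2$.

A code $\calC_n=\{\bx_1,\ldots,\bx_M\}$ carries $M$ equiprobable messages. It is a \emph{$\delta$-code} if the codewords of any two messages differ in at least $\delta n$ positions. It has \emph{constant composition} if all codewords have the same type. An \emph{$L$-list decoder} $\phi$ maps each $\by$ to a set of at most $L$ messages. Its error probability is
\begin{equation}
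\Pe(\phi,W)=\frac1M\sum_{\by}\sum_{m\notin\phi(\by)}W(\by|\bx_m).
\end{equation}
We always assume that $M$ exceeds the list sizes under discussion. Let $P_\ell(W)$ be the smallest error probability of an $\ell$-list decoder for $\calC_n$ on $W$. It is attained by listing the $\ell$ most likely messages. In particular, $P_1(W)$ is the error probability of the ML decoder.

The distance condition is essentially implied by exponential reliability. Let $W$ be regular with smallest entry $\gamma$, let $E>0$, and put $\delta=E/(2\log(1/\gamma))$. Suppose that $\bx_m\neq\bx_{m'}$ differ in fewer than $\delta n$ positions. In each of these positions some output symbol strictly favors $m'$, so the ML error probability of $m$ is at least $\gamma^{\delta n}=e^{-nE/2}$. Messages that share a codeword have an average error probability of at least $1/2$. There are two consequences.
\begin{itemize}
\item If the maximal ML error probability is at most $e^{-nE}<1/2$, then $\calC_n$ is a $\delta$-code.
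\item If $P_1(W)\le e^{-nE}$, then $\calC_n$ becomes a $\delta$-code after a fraction of at most $\beta=2e^{-nE/2}$ of its messages is deleted. For $\beta<1$, the deletion multiplies $P_\ell$ by at most $1/(1-\beta)$ on every channel.
\end{itemize}

\subsection{Background}

Let $\calW$ be a family of channels, fix $\ell\ge1$, and let $b(W)$ be any upper bound on $P_\ell(W)$ for $W\in\calW$. The competitive minimax metric of Feder and Merhav \cite{FM} is
\begin{equation}\label{eq:metric}
U(m,\by)=\sup_{W\in\calW}\frac{W(\by|\bx_m)}{M\,b(W)}.
\end{equation}
We denote by $\phi_L$ the decoder that lists the $L$ messages with the largest values of $U(m,\by)$, with ties broken arbitrarily. It depends on the code, on $\calW$ and on the function $b$, but not on the channel in use. The main case is $b=P_\ell$.

For codewords drawn independently and uniformly from the type class of $Q_X$, with $M=\lceil e^{nR}\rceil$, the TRC exponent under ML decoding is \cite{Merhav}
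\begin{equation}
E_{\mathrm{trc}}(R,Q_X,W)=\lim_{n\to\infty}-\tfrac1n\Exp[\log P_1(W)].
\end{equation}
With $d_W(x,x')=-\log\sum_y\sqrt{W(y|x)W(y|x')}$, the expurgated exponent is
\begin{equation}
E_{\mathrm{ex}}(R,Q_X,W)=\min_{\{Q_{X'|X}:\ Q_{X'}=Q_X,\ I_Q(X;X')\le R\}}
\{\Exp_Q[d_W(X,X')]+I_Q(X;X')-R\}.
\end{equation}
For $0<R<H_Q(X)$, Csisz\'ar and K\"orner \cite{CK81} constructed codes of composition $Q_X$, with rates tending to $R$, that do not depend on the channel. Any two of their codewords have empirical mutual information at most $R$, and $P_1(W)\le(n+1)^{|\calX|^2}e^{-nE_{\mathrm{ex}}(R,Q_X,W)}$ for every $W$.

\section{Main Results}

\subsection{A List of Two}

The following theorem is proved in Section \ref{sec:proof}.

\begin{theorem}\label{thm:two}
For every regular channel $W_0$ and every $\delta>0$, there are $\epsilon>0$ and $K<\infty$ with the following property. Let $\calW=\calB(W_0,\epsilon)$. For every $n$, every $\delta$-code of constant composition and every $b\ge P_1$,
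\begin{equation}
\Pe(\phi_2,W)\le Kn^c\,b(W)\qquad\text{for all }W\in\calW,
\end{equation}
where $c$ depends only on $|\calX|$ and $|\calY|$. In particular, the choice $b=P_1$ gives $\Pe(\phi_2,W)\le Kn^cP_1(W)$.
\end{theorem}

The radius $\epsilon$ does not shrink with $n$. Hence the likelihoods assigned by different members of $\calW$ differ by exponential factors, and their ML decoders can disagree on many messages. The theorem says that two candidates are enough to serve all of them. By compactness, it also follows that on a compact family of regular channels, a list of two suffices for these codes once the receiver is given a bounded number of bits describing the channel.

\subsection{Compact Families and Arbitrary Compositions}

Our second theorem, also proved in Section \ref{sec:proof}, requires no such description.

\begin{theorem}\label{thm:bounded}
Let $\calW$ be a compact set of regular channels, let $\delta>0$, and let $\ell\ge1$. There are finite constants $L$, $K$ and $c$, depending only on $(\calW,\delta,\ell)$, such that for every $n$, every $\delta$-code and every $b\ge P_\ell$,
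\begin{equation}
\Pe(\phi_L,W)\le Kn^c\,b(W)\qquad\text{for all }W\in\calW.
\end{equation}
\end{theorem}

Since the code is arbitrary, the theorem applies to other models without further work. For a channel whose output law depends on the last few inputs, with a known initial state, replace each input by the corresponding window of inputs. For a multiple--access channel, regard the product of two $\delta$-codes as one code over the product alphabet. In both cases one obtains a $\delta$-code for a DMC, and the theorem applies whenever the resulting family of DMCs is compact and regular.

The next three corollaries are proved in Appendix E. The first removes the need to specify the family in advance.

\begin{corollary}\label{cor:rank}
Every $\delta$-code admits a channel--independent ranking of its messages, given $\by$, with the following property. On every regular $W$, the probability that the transmitted message is not among the first $L$ is at most $Kn^cP_1(W)$, where $L$, $K$ and $c$ depend only on $(W,\delta)$.
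\end{corollary}

The second is an analogue, for a given code, of the merging of decoders in \cite{FL}. Apart from a precomputed table of polynomial size, it turns efficient informed decoders into an efficient universal list decoder.

\begin{corollary}\label{cor:merge}
Assume the setting of Theorem \ref{thm:two} with $L=2$, or of Theorem \ref{thm:bounded} with $\ell=1$. For each $W\in\calW$, let $\psi_W$ be any single--message decoder with $\Pe(\psi_W,W)\le b(W)$. There is an $L$-list decoder $\phi$ that runs $O(n^{|\calX||\calY|})$ of these decoders, computes one likelihood for each, and satisfies $\Pe(\phi,W)\lesssim b(W)$ uniformly over $\calW$.
\end{corollary}

The third returns to the codes studied in \cite{TM}.

\begin{corollary}\label{cor:trc}
Fix $Q_X$ and $R>0$. Let $\calW$ be a compact set of regular channels and let $L$ be a sufficiently large constant. Alternatively, let $\calW$ be a sufficiently small ball around a regular channel and let $L=2$.
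\begin{enumerate}
\item[(a)] If $2R<H_Q(X)$, then for the random code of composition $Q_X$, with $b=P_1$,
\[
\liminf_{n\to\infty}-\tfrac1n\Exp[\log\Pe(\phi_L,W)]\ge E_{\mathrm{trc}}(R,Q_X,W)\qquad\text{for all }W\in\calW.
\]
\item[(b)] If $R<H_Q(X)$, then one sequence of codes, with rates tending to $R$, and one sequence of $L$-list decoders attain $E_{\mathrm{ex}}(R,Q_X,W)$ on all $W\in\calW$.
\end{enumerate}
\end{corollary}

Part (b) is a list version of the universality of both encoder and decoder that was conjectured in \cite{TM}.

\subsection{Sharpness}\label{sec:sharp}

The list in Theorem \ref{thm:two} cannot be shortened. The following is proved in Appendix F.

\begin{proposition}\label{prop:one}
There is a regular channel $W_0$, with two inputs and four outputs, each of whose neighborhoods contains two regular channels $W_+$ and $W_-$ that differ by a relabeling of the outputs and satisfy the following for some $\eta>0$.
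\begin{enumerate}
\item[(a)] For every code with $M\ge2n+2$ and every single--message decoder $\phi$, possibly randomized,
\[
\max\{\Pe(\phi,W_+),\Pe(\phi,W_-)\}\ge\exp\{-n(\tfrac12\log2-\eta)-O(\sqrt n)\}.
\]
\item[(b)] For all sufficiently small $R>0$, with probability tending to one, the random code of rate $R$ and uniform composition is a $\frac14$-code with $P_1(W_\pm)\le\exp\{-n(\frac12\log2-\frac\eta2)\}$. At these rates, both $E_{\mathrm{trc}}$ and $E_{\mathrm{ex}}$ are at least $\frac12\log2-\frac\eta2$ on $W_\pm$.
\end{enumerate}
\end{proposition}

The MMI decoder is invariant under relabeling of the outputs, so it obeys the bound in (a) on each of the two channels, whatever the code. Hence Theorems 1 and 2 of \cite{TM} do not hold for all DMCs. One step that fails is in \cite[Appendix C]{TM}, where a convex function of the auxiliary channel $V'$ is to be maximized but is evaluated at its stationary point. We claim no priority for the non--universality of the expurgated exponent, which, as we recall, was shown by Moeini, Dalai and Guill\'en i F\`abregas \cite{MDG}. The proposition is included to show that Theorem \ref{thm:two} is sharp.

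The assumptions on the channels in Theorem \ref{thm:two} cannot simply be dropped either. Let $\calX=\calY=\mathbb{Z}_3$, and for small $t>0$ let $G_j(y|x)=(1+2t)/3$ if $y=x-j$ and $G_j(y|x)=(1-t)/3$ otherwise. Take a word $\bx$ of uniform composition, and let $\bx_j=\bx+(j,\ldots,j)$ for $j\in\mathbb{Z}_3$. Each $P_1(G_j)$ is exponentially small. However, the three laws $G_j(\cdot|\bx_j)$ coincide, so every 2-list decoder has error probability at least $1/9$ on some $G_j$. Thus a list of two does not suffice on every compact regular family. Letting $t\to0$ shows that it does not suffice near a positive channel with equal rows. Finally, modify each $G_j$ so that with probability $1/2$ it reveals the input on a separate alphabet. The ML error probability and the lower bound are then both multiplied by $2^{-n}$. Hence the theorem also fails near a channel with distinct rows and some zero entries.

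We do not know whether the distance condition can be removed from the two theorems, or the composition condition from Theorem \ref{thm:two}. The constants $\epsilon$ and $L$ come from compactness arguments, and we give no explicit estimates for them.

\section{Proof of Theorems \ref{thm:two} and \ref{thm:bounded}}\label{sec:proof}

We first state four lemmas, which require a few definitions. Fix the code and $\ell$, with $\ell=1$ for Theorem \ref{thm:two}. For positive channels, define the \emph{scores}
\begin{equation}
s_W(m,\by)=\frac{W(\by|\bx_m)}{MP_\ell(W)},\qquad S_{\calW}(m,\by)=\sup_{W\in\calW}s_W(m,\by).
\end{equation}
The best $\ell$-list omits the $(\ell+1)$-st most likely message, so
\begin{equation}\label{eq:basic}
\sum_{\by}s_W^{[\ell+1]}(\by)\le1.
\end{equation}
Replacing $W$ by $W'$ changes each likelihood, and hence also $P_\ell$, by a factor of at most $e^{n\rho(W,W')}$. Therefore,
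\begin{equation}\label{eq:cont}
s_W(m,\by)\le e^{2n\rho(W,W')}s_{W'}(m,\by).
\end{equation}

For a distribution $Q$ on $\calX^r\times\calY$, let
\begin{equation}
D_j(Q,W)=-\Exp_Q[\log W(Y|X_j)]-H_Q(Y|X^r),
\end{equation}
which is convex in $Q$. If $Q$ is a type, let $\calA(Q)$ be the set of all $\by$ for which there are distinct messages $m_1,\ldots,m_r$ such that $(\bx_{m_1},\ldots,\bx_{m_r},\by)$ has type $Q$. Given positive channels $W_1,\ldots,W_r$, the score $s_{W_j}(m_j,\by)$ is then determined by $Q$ and equals
\begin{equation}
\sigma_j(Q)=\frac{\exp\{n\Exp_Q[\log W_j(Y|X_j)]\}}{MP_\ell(W_j)}.
\end{equation}
We put
\begin{equation}
\sigma(Q)=\min_j\sigma_j(Q),\qquad \mu(Q)=|\calA(Q)|\,\sigma(Q).
\end{equation}
The quantity $\mu(Q_J)$ is defined in the same way, with the channels $(W_j)_{j\in J}$. Since $\calA(Q)\subseteq\calA(Q_J)$ and $\sigma(Q)\le\sigma(Q_J)$,
\begin{equation}\label{eq:drop}
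\mu(Q)\le\mu(Q_J).
\end{equation}

The central step is the next lemma, proved in Appendix A. If $|\calA(Q)|$ were replaced by its union bound, the lemma would be immediate from the sizes of type classes. It states that the same comparison holds for the actual union, up to an additive term at the level of the informed decoder.

\begin{lemma}\label{lem:move}
Consider any code, and channels $W_1,\ldots,W_r$ with all entries at least $\gamma>0$. Let $Q$ and $Q'$ be types on $\calX^r\times\calY$ with the same input marginal. Suppose that for some $g\ge0$,
\[
D_j(Q',W_j)\le D_j(Q,W_j)-g,\qquad j=1,\ldots,r.
\]
Then
\begin{equation}
\mu(Q)\le Kn^c\left(1+e^{-ng}\mu(Q')\right),
\end{equation}
where $c$ depends only on $(|\calX|,|\calY|,r)$, and $K$ depends only on these and on $(\gamma,\ell)$.
\end{lemma}

The other three lemmas are single--letter statements. Fix a regular channel $W_0$, and let
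\begin{equation}\label{eq:Delta}
\Delta(Q)=\max_{\{Q':\ Q'_{X^r}=Q_{X^r}\}}\ \min_j\ \{D_j(Q,W_0)-D_j(Q',W_0)\}.
\end{equation}
For a probability vector $\alpha=(\alpha_1,\ldots,\alpha_r)$ and $a\in\calX^r$, let
\begin{equation}
V_\alpha(y|a)=\frac{1}{Z_\alpha(a)}\prod_{j=1}^rW_0(y|a_j)^{\alpha_j},
\end{equation}
where $Z_\alpha(a)$ normalizes the sum over $y$. We call $Q$ \emph{geometric}, with weights $\alpha$, if $Q_{Y|X^r}=V_\alpha$ on the support of $Q_{X^r}$. The following results are proved in Appendixes B, C and D, respectively.

\begin{lemma}\label{lem:dual}
The function $\Delta$ is continuous and nonnegative, and $\Delta(Q)=0$ if and only if $Q$ is geometric.
\end{lemma}

\begin{lemma}\label{lem:three}
For every $\delta>0$ there is $\kappa>0$ with the following property. Let $Q$ be a distribution on $\calX^3\times\calY$ with $Q_{X_1}=Q_{X_2}=Q_{X_3}$ and $Q\{X_i\ne X_j\}\ge\delta$ for all $i\ne j$. Then at least one of the following holds:
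\begin{enumerate}
\item[(i)] $\Delta(Q_J)\ge\kappa$ for some $J$ with $|J|\ge2$;
\item[(ii)] $\Exp_Q[\log W_0(Y|X_i)]\ge\Exp_Q[\log W_0(Y|X_j)]+\kappa$ for some $i\neq j$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:many}
For every $\delta>0$ and $\ell\ge1$, there are $r\ge\ell+2$ and $\kappa>0$ with the following property. If $Q$ is a distribution on $\calX^r\times\calY$ with $Q\{X_i\ne X_j\}\ge\delta$ for all $i\ne j$, then $\Delta(Q_J)\ge\kappa$ for some $J$ with $|J|\ge\ell+1$.
\end{lemma}

We now combine these lemmas.

\paragraph{Step 1: Reduction to a sum of scores.}
Since $b\ge P_\ell$, we have $U\le S_{\calW}$. If $m\notin\phi_L(\by)$ and $W\in\calW$, then
\[
\tfrac1MW(\by|\bx_m)\le b(W)\,U^{[L+1]}(\by)\le b(W)\,S_{\calW}^{[L+1]}(\by).
\]
For each $\by$, apply this to those of the $\ell$ most likely messages under $W$ that $\phi_L$ omits. The remaining messages contribute at most $P_\ell(W)$ in total. Hence
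\begin{equation}\label{eq:reduction}
\Pe(\phi_L,W)\le b(W)\Big(1+\ell\sum_{\by}S_{\calW}^{[L+1]}(\by)\Big).
\end{equation}
It therefore suffices to prove that
\begin{equation}\label{eq:goal}
\sum_{\by}S_{\calW}^{[L+1]}(\by)\lesssim1.
\end{equation}

\paragraph{Step 2: Decomposition into types.}
Fix a regular $W_0$. For Theorem \ref{thm:two}, take $r=3$ and $\kappa$ from Lemma \ref{lem:three}. For Theorem \ref{thm:bounded}, take $r$ and $\kappa$ from Lemma \ref{lem:many}. Put $\epsilon=\kappa/5$ and $\calB=\calB(W_0,\epsilon)$. We claim that
\begin{equation}\label{eq:local}
\sum_{\by}S_{\calB}^{[r]}(\by)\lesssim1.
\end{equation}
We may assume that $M\ge r$. For each $\by$, choose $r$ distinct messages $m_1,\ldots,m_r$ with the largest scores $S_{\calB}$, and let $Q$ be the joint type of their codewords with $\by$. The ball is compact, so we can choose $W_j\in\calB$, depending only on $Q$, to maximize $\sigma_j(Q)$. With these channels, $S_{\calB}^{[r]}(\by)=\sigma(Q)$. The outputs that lead to a given $Q$ thus contribute at most $\mu(Q)$ to \eqref{eq:local}.

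There are at most $(n+1)^{|\calX|^r|\calY|}$ types, so it is enough to show that $\mu(Q)\lesssim1$ for each $Q$ that arises. Every such $Q$ satisfies the hypotheses of the corresponding lemma, by the assumptions on the code. From now on, $Q$ and $W_1,\ldots,W_r$ are fixed.

\paragraph{Step 3: Bounding one type.}
First let $Q'$ be any type of $((X_j)_{j\in J},Y)$, where $|J|\ge\ell+1$. By \eqref{eq:cont}, every $\by\in\calA(Q')$ satisfies $s_{W_0}^{[\ell+1]}(\by)\ge e^{-2n\epsilon}\sigma(Q')$. Then \eqref{eq:basic} gives the crude bound
\begin{equation}\label{eq:crude}
\mu(Q')\le e^{2n\epsilon}.
\end{equation}
This bound, applied to $Q$, handles any bounded range of $n$.

Suppose now that $\Delta(Q_J)\ge\kappa=5\epsilon$ for some $J$ with $|J|\ge\ell+1$. Round a maximizer in the definition of $\Delta(Q_J)$ to a type $Q'$ with the same input marginal, changing each entry by at most $1/n$. By uniform continuity, for all $n$ beyond a threshold that does not depend on $Q$,
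\[
D_j(Q_J,W_0)-D_j(Q',W_0)\ge4\epsilon,\qquad j\in J.
\]
Replacing $W_0$ by $W_j$ changes each of the two terms by at most $\epsilon$. Lemma \ref{lem:move} therefore applies to $Q_J$ and $Q'$ with $g=2\epsilon$. Together with \eqref{eq:drop} and \eqref{eq:crude}, it yields
\[
\mu(Q)\le\mu(Q_J)\lesssim1+e^{-2n\epsilon}\mu(Q')\le2.
\]

The only remaining case is (ii) of Lemma \ref{lem:three}, where $\ell=1$. Since $\kappa>2\epsilon$, we then have $\Exp_Q[\log W_j(Y|X_i)]\ge\Exp_Q[\log W_j(Y|X_j)]$. Every $\by\in\calA(Q)$ thus has two messages whose scores under $W_j$ are at least $\sigma_j(Q)$. By \eqref{eq:basic}, $\mu(Q)\le1$. This proves \eqref{eq:local}.

\paragraph{Step 4: Conclusion.}
For Theorem \ref{thm:two}, the bound \eqref{eq:local} is exactly \eqref{eq:goal} with $L=2$. Since $r=3$, the degree of the polynomial depends only on the alphabets.

For Theorem \ref{thm:bounded}, cover $\calW$ by finitely many of the balls from Step 2, say $\calB_1,\ldots,\calB_N$, with parameters $r_1,\ldots,r_N$. Let $L=\sum_i(r_i-1)$. Since $S_{\calW}\le\max_iS_{\calB_i}$, the pigeonhole principle gives
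\[
S_{\calW}^{[L+1]}(\by)\le\max_iS_{\calB_i}^{[r_i]}(\by).
\]
Summing over $\by$ and using \eqref{eq:local} gives \eqref{eq:goal}. Both theorems now follow from \eqref{eq:reduction}. \qed

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{lem:move}}

In this appendix, the constants implicit in $\lesssim$ have the dependence stated in the lemma.

\paragraph{A path of types.}
For each $a\in\calX^r$, the integers $n(Q'(a,y)-Q(a,y))$ sum to zero over $y$. Hence $Q$ can be turned into $Q'$ by $N\le n$ moves of the following kind: transfer mass $1/n$ from an entry $(a,y)$ at which $Q>Q'$ to an entry $(a,y')$ at which $Q<Q'$. If a particular move $(a,y,y')$ is needed $h$ times, schedule it at the times $1/h,2/h,\ldots,1$. Perform all moves one at a time, in the order of their times, and call the resulting distributions $Q^0=Q,Q^1,\ldots,Q^N=Q'$.

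Each entry changes monotonically, so every $Q^k$ is a type with input marginal $Q_{X^r}$. If $Q^k$ is reached at time $\tau$, then a move that is needed $h$ times has been performed $\tau h$ times, up to an error of at most one. Each entry of $Q^k$ is therefore within $|\calY|/n$ of the corresponding entry of $(1-\tau)Q+\tau Q'$.

We use the convexity of $D_j$ and the standard continuity bound for entropy \cite[Lemma 2.7]{CK11}: two distributions on $A$ points at $L_1$ distance $v\le1/2$ have entropies that differ by at most $v\log(A/v)$. These give
\begin{equation}\label{eq:pathD}
nD_j(Q^k,W_j)\le nD_j(Q,W_j)+|\calX|^r|\calY|^2\log n+O(1).
\end{equation}

Let $T_k$ be the number of sequences $\by$ that have joint type $Q^k$ with a fixed $r$-tuple of words of type $Q_{X^r}$. We call this set of sequences the \emph{$k$-th shell} of the tuple. The usual bounds on the size of a conditional type class \cite[Lemma 2.5]{CK11} read
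\[
(n+1)^{-|\calX|^r|\calY|}\,\frac{e^{-nD_j(Q^k,W_j)}}{MP_\ell(W_j)}
\le T_k\,\sigma_j(Q^k)\le\frac{e^{-nD_j(Q^k,W_j)}}{MP_\ell(W_j)}.
\]
Put $w_k=T_k\sigma(Q^k)$. Use \eqref{eq:pathD} for general $k$ and the hypothesis for $k=N$, and minimize over $j$. We obtain
\begin{equation}\label{eq:w}
w_0\lesssim w_k\quad(0\le k\le N),\qquad w_0\lesssim e^{-ng}w_N.
\end{equation}

\paragraph{Crowded outputs.}
Let $\calM$ be the set of ordered $r$-tuples of distinct messages whose codewords have joint type $Q_{X^r}$. Let $\nu_k(\by)$ be the number of tuples in $\calM$ whose $k$-th shell contains $\by$. Thus $\calA(Q^k)=\{\by:\nu_k(\by)\ge1\}$. Call $\by$ \emph{$k$-crowded} if $\nu_k(\by)>\ell^r$, and let $C_k$ be the number of such outputs.

If $\by$ is $k$-crowded, then for some $j$, at least $\ell+1$ different messages appear in position $j$ of the tuples counted by $\nu_k(\by)$. Each of them has score $\sigma_j(Q^k)$ under $W_j$. By \eqref{eq:basic}, this can happen for at most $1/\sigma_j(Q^k)$ outputs. Summing over $j$,
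\begin{equation}\label{eq:crowded}
C_k\le\frac{r}{\sigma(Q^k)}.
\end{equation}

\paragraph{One move.}
For $t\in\calM$, let $\bY_{t,k}$ be uniform on the $k$-th shell of $t$. Define
\begin{equation}\label{eq:u}
u_k=\sum_{t\in\calM}\prob\{\bY_{t,k}\text{ is not $k$-crowded}\}
=\frac1{T_k}\sum_{\by\text{ not $k$-crowded}}\nu_k(\by).
\end{equation}
Suppose that $Q^{k+1}$ is obtained from $Q^k$ by the move $(a,y,y')$. Starting from $\bY_{t,k}$, choose uniformly a position at which the codewords of $t$ read $a$ and the output reads $y$, and change the output there to $y'$. The law of the result is invariant under all permutations of positions that fix the codewords of $t$. It is therefore uniform on the $(k+1)$-st shell, and we take it as $\bY_{t,k+1}$. Under this coupling,
\begin{equation}\label{eq:cross}
u_k-u_{k+1}\le\sum_{t\in\calM}\prob\{\bY_{t,k}\text{ is not $k$-crowded},\ \bY_{t,k+1}\text{ is $(k+1)$-crowded}\}.
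\end{equation}

We count the triples $(t,\by,\by')$ that contribute to the right side, where $\by$ and $\by'$ are the values of $\bY_{t,k}$ and $\bY_{t,k+1}$. There are $C_{k+1}$ choices of $\by'$. Given $\by'$, there are at most $n$ choices of $\by$, since the position of the change determines it. Given $\by$, there are at most $\ell^r$ choices of $t$, because $\by$ is not $k$-crowded. Each triple has probability at most $\prob\{\bY_{t,k+1}=\by'\}=1/T_{k+1}$. By \eqref{eq:crowded},
\begin{equation}\label{eq:step}
u_k-u_{k+1}\le\frac{n\ell^rC_{k+1}}{T_{k+1}}\le\frac{nr\ell^r}{w_{k+1}}.
\end{equation}

\paragraph{Summation.}
By \eqref{eq:u}, we have $|\calA(Q)|\le C_0+T_0u_0$ and $T_Nu_N\le\ell^r|\calA(Q')|$. Using \eqref{eq:crowded} and summing \eqref{eq:step} along the path,
\[
\mu(Q)\le r+w_0u_0\le r+nr\ell^r\sum_{k=1}^N\frac{w_0}{w_k}+\ell^r\,\frac{w_0}{w_N}\,\mu(Q').
\]
Since $N\le n$, the lemma follows from \eqref{eq:w}. \qed

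\section*{Appendix B}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{lem:dual}}

For every probability vector $\alpha$,
\[
\sum_j\alpha_jD_j(Q,W_0)=D(Q_{Y|X^r}\|V_\alpha|Q_{X^r})-\Exp_Q[\log Z_\alpha(X^r)],
\]
and the last term depends only on the input marginal. Write the minimum over $j$ in \eqref{eq:Delta} as a minimum over $\alpha$. The objective is continuous, linear in $\alpha$ and concave in $Q'$, and both variables range over compact convex sets. By the minimax theorem, we may maximize over $Q'$ first. The maximum is attained at $Q'_{Y|X^r}=V_\alpha$, so
\begin{equation}
\Delta(Q)=\min_\alpha D(Q_{Y|X^r}\|V_\alpha|Q_{X^r}).
\end{equation}
The entries of $V_\alpha$ are bounded away from zero, so this divergence is jointly continuous in $(Q,\alpha)$. All the assertions follow. \qed

\section*{Appendix C}
\renewcommand{\theequation}{C.\arabic{equation}}
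\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{lem:three}}

Suppose that no such $\kappa$ exists. By compactness and Lemma \ref{lem:dual}, there is a $Q$ satisfying the hypotheses for which the three numbers $\Exp_Q[\log W_0(Y|X_j)]$ are equal, and for which $Q$ and all three $Q_{\{i,j\}}$ are geometric. Let $\alpha$ be the weights of $Q$. Let $\lambda_{ij}$ be the weight of $i$ in $Q_{\{i,j\}}$, so that $\lambda_{ij}+\lambda_{ji}=1$.

If $\lambda_{ij}=1$, then
\[
\Exp_Q\left[\log\frac{W_0(Y|X_i)}{W_0(Y|X_j)}\right]=\Exp_Q\big[D(W_0(\cdot|X_i)\|W_0(\cdot|X_j))\big]>0,
\]
because the rows are distinct and $Q\{X_i\ne X_j\}>0$. This contradicts the equality of the three numbers. Hence all $\lambda_{ij}$ lie in $(0,1)$.

\paragraph{An averaging property.}
Call the points $a$ in the support of $Q_{X^3}$ \emph{columns}. Some column has $a_1\ne a_2$, and distinct rows of $W_0$ are not proportional. We can therefore choose outputs $y$ and $y'$ such that
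\begin{equation}\label{eq:theta}
\theta(x)=\log\frac{W_0(y|x)}{W_0(y'|x)}
\end{equation}
is not constant on the entries of some column. Call such columns \emph{mixed}.

The ratio $Q(y|a_i,a_k)/Q(y'|a_i,a_k)$ is an average of the ratios $Q(y|a')/Q(y'|a')$ over the columns $a'$ that agree with $a$ in positions $i$ and $k$. The weights are proportional to $Q(a',y')>0$. Thus, for every column $a$,
\begin{equation}\label{eq:avg}
e^{\lambda_{ik}\theta(a_i)+\lambda_{ki}\theta(a_k)}
=\sum_{a':\ a'_i=a_i,\ a'_k=a_k}\omega(a')\,e^{\alpha_1\theta(a'_1)+\alpha_2\theta(a'_2)+\alpha_3\theta(a'_3)},
\end{equation}
where the $\omega(a')$ are strictly positive and sum to one.

Let $\theta^*$ be the largest value of $\theta$ on an entry of a mixed column. The probability that the column is mixed and $\theta(X_k)=\theta^*$ equals
\[
Q\{\theta(X_k)=\theta^*\}-Q\{\theta(X_1)=\theta(X_2)=\theta(X_3)=\theta^*\}.
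\]
Since the marginals are equal, this probability does not depend on $k$. It is therefore positive for every $k$.

Fix $k$, let $i$ and $j$ be the other two indices, and let $\calF_k$ be the set of columns with $\theta(a_k)=\theta^*$. On $\calF_k$, define
\[
p_i(a)=\lambda_{ik}(\theta^*-\theta(a_i)),\qquad
p_j(a)=\lambda_{jk}(\theta^*-\theta(a_j)),\qquad
q(a)=\frac{\alpha_i}{\lambda_{ik}}p_i(a)+\frac{\alpha_j}{\lambda_{jk}}p_j(a).
\]
These functions are nonnegative. Since $\calF_k$ contains a mixed column, $p_i$ and $p_j$ do not both vanish identically. By \eqref{eq:avg}, for $a\in\calF_k$,
\begin{equation}\label{eq:avg2}
e^{-p_i(a)}=\sum_{a':\ a'_i=a_i,\ a'_k=a_k}\omega(a')\,e^{-q(a')},
\end{equation}
where all the columns $a'$ lie in $\calF_k$. The same holds with $j$ in place of $i$. Put
\[
B_k(\alpha)=\frac{\alpha_i}{\lambda_{ik}}+\frac{\alpha_j}{\lambda_{jk}}.
\]

\paragraph{Each $B_k(\alpha)$ equals one.}
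Let $p^*>0$ be the largest value taken by $p_i$ or $p_j$ on $\calF_k$. By \eqref{eq:avg2}, some $a'\in\calF_k$ has $q(a')\ge p^*$. Since $q(a')\le B_k(\alpha)p^*$, we get $B_k(\alpha)\ge1$. This holds for all three values of $k$.

For the reverse inequality, suppose first that $\alpha_i,\alpha_j>0$. If $p_i(a)=0$, then \eqref{eq:avg2} forces $q(a)=0$, and so $p_j(a)=0$. By symmetry, $p_i$ and $p_j$ vanish on the same columns of $\calF_k$. Let $p_*$ be the smallest positive value of either function, say $p_*=p_i(a)$. By \eqref{eq:avg2}, there is $a'\in\calF_k$ with $p_i(a')=p_*$ and $q(a')\le p_*$. Then $p_j(a')$ is positive, hence at least $p_*$, and so $q(a')\ge B_k(\alpha)p_*$. Thus $B_k(\alpha)\le1$.

Suppose next that $\alpha_i=0$; the case $\alpha_j=0$ is symmetric. The inequalities $B_k(\alpha)\ge1$ and $B_j(\alpha)\ge1$ now read $\alpha_j\ge\lambda_{jk}$ and $\alpha_k\ge\lambda_{kj}$. Since $\alpha_j+\alpha_k=1=\lambda_{jk}+\lambda_{kj}$, both are equalities, and again $B_k(\alpha)=1$.

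\paragraph{The contradiction.}
Consider the probability vectors
\[
v_1=(0,\lambda_{23},\lambda_{32}),\qquad v_2=(\lambda_{13},0,\lambda_{31}),\qquad v_3=(\lambda_{12},\lambda_{21},0).
\]
Their determinant is $\lambda_{12}\lambda_{23}\lambda_{31}+\lambda_{21}\lambda_{32}\lambda_{13}>0$. Hence $\alpha=\sum_kt_kv_k$ for real numbers $t_k$, and necessarily $\sum_kt_k=1$. The linear form $B_k$ satisfies $B_k(v_i)=B_k(v_j)=1$, while
\[
B_k(v_k)=\frac{\lambda_{ij}}{\lambda_{ik}}+\frac{\lambda_{ji}}{\lambda_{jk}}>\lambda_{ij}+\lambda_{ji}=1.
\]
It follows that $1=B_k(\alpha)=1+t_k(B_k(v_k)-1)$, so $t_k=0$ for every $k$. This contradicts $\sum_kt_k=1$. \qed

\section*{Appendix D}
\renewcommand{\theequation}{D.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Lemma \ref{lem:many}}

We extract a symmetric configuration by Ramsey's theorem, a device familiar from zero--rate converses; see \cite{Komlos,BGD}. Suppose that the lemma is false. Then for every $r\ge\ell+2$ there is a distribution $Q^{(r)}$ that satisfies the distance hypothesis and has $\Delta(Q^{(r)}_J)<1/r$ whenever $|J|\ge\ell+1$.

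\paragraph{An exchangeable limit.}
Fix $k$, and partition the distributions on $\calX^k\times\calY$ into finitely many cells of $L_1$ diameter at most $1/k$. Color each set of indices $i_1<\cdots<i_k$ by the cell containing the law of $(X_{i_1},\ldots,X_{i_k},Y)$ under $Q^{(r)}$. By Ramsey's theorem, for $r$ large enough there are $2k$ indices all of whose $k$-subsets have the same color. Keep the first $k$ of them, and rename them $1,\ldots,k$. Any increasing tuple of the kept indices can be completed to a $k$-subset by appending later indices. Hence any two such tuples of equal length have joint laws with $Y$ that are within $1/k$ of each other.

Let $k\to\infty$ along a subsequence on which all finite--dimensional laws converge. We obtain random variables $Y,X_1,X_2,\ldots$ such that the law of the sequence $((X_i,Y))_{i\ge1}$ is unchanged by passing to any subsequence. The theorem of Ryll-Nardzewski \cite{RN} states that an infinite sequence with this property is exchangeable. Moreover, $\prob\{X_1\ne X_2\}\ge\delta$. By Lemma \ref{lem:dual}, the law of $(X^h,Y)$ is geometric for every $h\ge\ell+1$.

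\paragraph{A maximum principle.}
Choose $y$, $y'$ and $\theta$ as in \eqref{eq:theta}, so that $\theta(X_1)\ne\theta(X_2)$ with positive probability. Let $h\ge\ell+1$, and let $\alpha$ be the weights of $(X^h,Y)$. For $a$ in the support of $X^h$, exchangeability gives
\[
\log\frac{\prob\{Y=y|X^h=a\}}{\prob\{Y=y'|X^h=a\}}=\sum_{j=1}^h\alpha_j\theta(a_{\pi(j)})
\]
for every permutation $\pi$. Averaging over $\pi$ shows that this number is the arithmetic mean $\bar\theta(a)$ of $\theta(a_1),\ldots,\theta(a_h)$.

Now take $h=\ell+1\ge2$, and call the points in the support of $X^{h+1}$ columns. As in \eqref{eq:avg}, the number $e^{\bar\theta(a_1,\ldots,a_h)}$ is an average, with strictly positive weights, of $e^{\bar\theta(a')}$ over the columns $a'$ that extend $(a_1,\ldots,a_h)$.

Among the mixed columns, choose $a$ to maximize $p=\bar\theta(a_1,\ldots,a_h)$. The set of mixed columns is invariant under permutations. So, for every mixed column $a'$, each of the $h+1$ means obtained by omitting one entry is at most $p$. These means are not all equal, and their average is $\bar\theta(a')$. Hence $\bar\theta(a')<p$. An extension of $(a_1,\ldots,a_h)$ that is not mixed has mean exactly $p$. Since $a$ itself is a mixed extension, the averaging property gives $e^p<e^p$, a contradiction. \qed

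\section*{Appendix E}
\renewcommand{\theequation}{E.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Corollary \ref{cor:rank}}

Let $\calW_k$ be the compact set of channels whose entries are at least $1/k$ and whose rows are at $L_1$ distance at least $1/k$ from each other. For each nonempty $\calW_k$, Theorem \ref{thm:bounded} with $\ell=1$ and $b=P_1$ gives a list of size $L_k$; put $L_k=0$ otherwise. Rank the messages by concatenating these lists in increasing order of $k$, skipping repetitions, and place any remaining messages last. A regular $W$ belongs to some $\calW_k$, and the $k$-th list lies within the first $L_1+\cdots+L_k$ places. \qed

\subsection*{Proof of Corollary \ref{cor:merge}}

If all entries of $W$ are at least $\gamma$, then
\begin{equation}\label{eq:floor}
P_1(W)\ge\tfrac{M-1}{M}\gamma^n\ge\tfrac12\gamma^n.
\end{equation}
In particular, $b$ has a positive infimum on $\calW$. Partition $\calW$ into $O(n^{|\calX||\calY|})$ cells of $\rho$-diameter at most $1/n$. In each cell, choose a channel $G$ for which $b(G)$ is at most twice the infimum of $b$ on that cell.

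Run $\psi_G$ for each chosen $G$, and give its output $m$ the value $G(\by|\bx_m)/(Mb(G))$. A message that is proposed several times keeps its largest value. Let $\phi$ list the $L$ proposed messages with the largest values, or all of them if there are fewer. Since $b\ge P_1$, the value of $m$ is at most $S_{\calW}(m,\by)$. A proposed message that is omitted therefore has value at most $S_{\calW}^{[L+1]}(\by)$. By \eqref{eq:goal},
\[
\Pe(\phi,G)\le\Pe(\psi_G,G)+b(G)\sum_{\by}S_{\calW}^{[L+1]}(\by)\lesssim b(G).
\]
For $W$ in the cell of $G$, we have $\Pe(\phi,W)\le e\,\Pe(\phi,G)$ and $b(G)\le2b(W)$. \qed

\subsection*{Proof of Corollary \ref{cor:trc}}

(a) The expected number of pairs of codewords at distance less than $\delta n$ is at most
\[
\exp\{n(2R-H_Q(X)+h_2(\delta)+\delta\log|\calX|+o(1))\},
\]
where $h_2$ is the binary entropy function and $\delta\le1/2$. For small $\delta$ this tends to zero, so the code is a $\delta$-code with probability $1-o(1)$. On this event, the theorems give $\log\Pe(\phi_L,W)\le\log P_1(W)+O(\log n)$. On its complement, \eqref{eq:floor} gives $\log\Pe(\phi_L,W)\le0\le\log P_1(W)+O(n)$. Taking expectations proves the claim.

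(b) Use the codes of \cite{CK81}. Any two codewords have empirical conditional entropy at least $H_Q(X)-R>0$. By Fano's inequality, these are $\delta$-codes for some $\delta=\delta(R,Q_X)>0$. Now apply the theorems with $b(W)=(n+1)^{|\calX|^2}e^{-nE_{\mathrm{ex}}(R,Q_X,W)}$. \qed

\section*{Appendix F}
\renewcommand{\theequation}{F.\arabic{equation}}
\setcounter{equation}{0}
\subsection*{Proof of Proposition \ref{prop:one}}

Let $\calX=\{-1,1\}$ and $\calY=\{-1,1\}^2$. For a real $\varphi$, define
\[
W_\varphi(y_1,y_2|x)=\tfrac1{16}\left[\sqrt3+x(y_1\cos\varphi+y_2\sin\varphi)\right]^2.
\]
The expression in brackets is positive, and each $W_\varphi$ is a regular channel. Expanding the product gives
\begin{equation}\label{eq:bhat}
\sum_y\sqrt{W_\varphi(y|x)W_{\varphi'}(y|x')}=\frac{3+xx'\cos(\varphi-\varphi')}{4}.
\end{equation}
Take $0<\varphi\le\pi/4$ small enough that $W_\pm=W_{\pm\varphi}$ lie in the given neighborhood of $W_0$. These two channels differ by the relabeling $y_2\mapsto-y_2$. Put $\eta=\frac12\log(1+\frac18\sin^22\varphi)$.

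(a) Let $\bx$ and $\bx'$ be at Hamming distance at most $n/2$, and let $P=W_+(\cdot|\bx)$ and $P'=W_-(\cdot|\bx')$. By \eqref{eq:bhat},
\[
Z=\sum_{\by}\sqrt{P(\by)P'(\by)}\ge\left(\frac{9-\cos^22\varphi}{16}\right)^{n/2}=e^{-n(\frac12\log2-\eta)}.
\]
The involution $(y_1,y_2)\mapsto(xx'y_1,-xx'y_2)$ interchanges $W_+(\cdot|x)$ and $W_-(\cdot|x')$. Under the product law $\sqrt{PP'}/Z$, the variable $\Lambda=\log(P/P')$ is therefore a sum of $n$ independent, bounded terms of mean zero. By Jensen's inequality,
\[
\sum_{\by}\min\{P(\by),P'(\by)\}=Z\,\Exp[e^{-|\Lambda|/2}]\ge Ze^{-O(\sqrt n)}.
\]
If $\bx$ and $\bx'$ encode different messages, the left side is a lower bound on the error probability of the first message under $W_+$ plus that of the second under $W_-$.

Among any $n+2$ vectors in $\mathbb{R}^n$, two have a nonnegative inner product. We can thus greedily arrange all but at most $n+1$ messages in disjoint pairs at distance at most $n/2$. There are at least $M/4$ such pairs, and summing the bound over them proves (a).

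(b) By Hoeffding's inequality, the expected number of pairs of codewords at distance less than $n(\frac12-2\sqrt R)$ is at most $M^2(n+1)e^{-8nR}$, which tends to zero. By \eqref{eq:bhat}, each of $W_\pm$ has Bhattacharyya coefficient $1/2$. When there is no such pair, the union bound gives
\[
P_1(W_\pm)\le M\,2^{-n(\frac12-2\sqrt R)}.
\]
For small $R$, this proves the statements about the random code and about $E_{\mathrm{trc}}$. Finally, for uniform marginals, Pinsker's inequality shows that $I_Q(X;X')\le R$ implies $Q\{X\ne X'\}\ge\frac12-\sqrt R$. Hence $E_{\mathrm{ex}}\ge(\frac12-\sqrt R)\log2-R$, which completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AM} Y.~Akirav and N.~Merhav, ``Competitive minimax universal decoding for several ensembles of random codes,'' arXiv:0707.4507, 2007.

\bibitem{BF} A.~Barg and G.~D.~Forney, Jr., ``Random codes: minimum distances and error exponents,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

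\bibitem{BGD} M.~Bondaschi, A.~Guill\'en i F\`abregas and M.~Dalai, ``Mismatched decoding reliability function at zero rate,'' arXiv:2101.10238, 2021.

\bibitem{CK81} I.~Csisz\'ar and J.~K\"orner, ``Graph decomposition: a new key to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, 1981.

\bibitem{CK11} I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge University Press, 2011.

\bibitem{EF} N.~Elkayam and M.~Feder, ``Universal decoding via the pairwise error probability,'' arXiv:2609.27887, 2026.

\bibitem{FL} M.~Feder and A.~Lapidoth, ``Universal decoding for channels with memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{FM} M.~Feder and N.~Merhav, ``Universal composite hypothesis testing: a competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\bibitem{Goppa} V.~D.~Goppa, ``Nonprobabilistic mutual information without memory,'' \emph{Probl. Control Inf. Theory}, vol.~4, 1975.

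\bibitem{HWM} W.~Huleihel, N.~Weinberger and N.~Merhav, ``Erasure/list random coding error exponents are not universally achievable,'' arXiv:1410.7005, 2014.

\bibitem{Komlos} J.~Koml\'os, ``A strange pigeon-hole principle,'' \emph{Order}, vol.~7, 1990.

\bibitem{LZ} A.~Lapidoth and J.~Ziv, ``On the universality of the LZ-based decoding algorithm,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{Merhav} N.~Merhav, ``Error exponents of typical random codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.

\bibitem{MDG} S.~A.~Moeini, M.~Dalai and A.~Guill\'en i F\`abregas, preprint on the non-universality of the expurgated exponent (cited from memory; not used in the proofs).

\bibitem{RN} C.~Ryll-Nardzewski, ``On stationary sequences of random variables and the de Finetti's equivalence,'' \emph{Colloq. Math.}, vol.~4, 1957.

\bibitem{TM} R.~Tamir (Averbuch) and N.~Merhav, ``The MMI decoder is asymptotically optimal for the typical random code and for the expurgated code,'' arXiv preprint, July 2020.

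\bibitem{Ziv} J.~Ziv, ``Universal decoding for finite-state channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.

\end{thebibliography}

\end{document}
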